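\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}_n^N(\varphi)}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{Finite-Sample Bounds and a Time-Uniform Central Limit Theorem for Coupled Particle Filters}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we give a finite-sample theory for coupled particle filters (CPFs), which estimate the difference between the predictors of two models at distance $\eps$. Jasra and Yu proved a central limit theorem (CLT) at fixed time and fixed $\eps$. They showed that their maximally coupled filter (MCPF) has an asymptotic variance of order $\eps$, uniformly in time. Under drift conditions on a possibly non-compact space, we prove that the mean square error of the MCPF is at most $C\eps/N$ for every number of particles $N$, every $\eps$ and every time. We also prove a Berry--Esseen bound which is uniform in time. When the variance is of order $\eps$, the CLT holds if and only if $N\eps\to\infty$. The bound $C\eps/N$ extends to a new variant of the MCPF whose cost is linear in $N$ instead of quadratic. The assumptions are verified for a class of partially observed diffusions in any dimension, with $\eps$ equal to the Euler step $\Delta_l$. In dimension one we also obtain the conjectured time-uniform rate $\mathcal{O}(\Delta_l)$ for the asymptotic variance of the Wasserstein CPF.\\
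\noindent\textbf{Key words}: Coupled Particle Filter, Berry--Esseen Bound, Maximal Coupling, Multilevel Monte Carlo.
\end{abstract}

\section{Introduction}

Particle filters (PFs) approximate the conditional law of a hidden Markov chain by $N$ interacting samples. Their use over long data records rests on error bounds which do not grow with time. Such bounds are classical under strong mixing \cite{delm}. On non-compact spaces they were obtained for the asymptotic variance in \cite{whiteley}, and for finite $N$ in \cite{caffarel,dgj}.

Many applications call for the difference between two filters. In multilevel Monte Carlo (MLMC) \cite{giles,mlpf} the two models are Euler discretizations with consecutive steps $\Delta_l$ and $\Delta_{l-1}$. In finite difference estimation \cite{jacob} they have neighbouring parameter values. If the models are at distance $\eps$ in total variation, then $N$ exact samples from a maximal coupling estimate the difference with a mean square error (MSE) of order $\eps/N$. A coupled particle filter (CPF) tries to achieve this without exact samples.

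Jasra and Yu \cite{jy} proved central limit theorems (CLTs) for several CPFs, together with a general bound on the asymptotic variance. They introduced the maximally coupled PF (MCPF). For diffusions they bounded its asymptotic variance by $\mathcal{O}(\Delta_l)$, uniformly in time. For the Wasserstein CPF (WCPF) of \cite{ballesio} they obtained every exponent below one, and conjectured that the exponent one is attained. All of these statements let $N\to\infty$ first. They do not bound the error of a filter which runs for a long time with fixed $N$. Nor do they cover MLMC itself, where the sample size and the step are chosen together.

Other work leaves this gap open. The finite-sample bound of \cite{mlpf} has a constant which depends on time, and in general it has the rate $\Delta_l^{1/2}$. In \cite{ballesio} the rate $\Delta_l$ is proved for the asymptotic variance of the WCPF, at a fixed time and on a compact space. Karjalainen et al.~\cite{klsv} control the distance between the predictive mixtures of two PFs by an $L_2$ argument, which is related to one that we use. They treat one strongly mixing model with two initial conditions. The transport filters of \cite{zhao,beh} are different algorithms. The results of \cite{zhao} are for fixed time, and \cite{beh} leaves open a level variance bound which also decays as $1/N$. The article \cite{dg} treats the propagation of local errors for a single filter, including Euler errors. A Berry--Esseen theorem for a single filter is in \cite{dt}.

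We prove finite-sample bounds which are uniform in time, in $N$ and in $\eps$. The main difficulty is that disagreements between the two particle clouds generate further disagreements. We show that, after cancellation, $k$ disagreements contribute only $o(k)$ to the local sampling error. Their number is therefore of order $1+N\eps$. When $N\eps\leq 1$, we show in addition that the clouds repeatedly coalesce, which removes the $1$. The main results are:
\begin{itemize}
\item Theorem \ref{th:general} is a finite-sample form of the variance bound in \cite[Theorem 4.3]{jy}, for all the CPFs of that article. The term due to the distance between the models is reduced from $\eps$ to $\eps^2$.
\item Theorem \ref{th:moment} gives the MSE bound $C\eps/N$, and bounds on all moments, for the MCPF and for a variant with linear cost.
\item Theorem \ref{th:clt} is a time-uniform Berry--Esseen theorem for the MCPF. Corollary \ref{cor:iff} identifies $N\eps\to\infty$ as the exact condition for the CLT.
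\item Proposition \ref{prop:diff} verifies the assumptions for a class of diffusions. For this class, Proposition \ref{prop:was} gives the conjectured rate for the WCPF.
\end{itemize}
Our assumptions cover the example of \cite{jy}, but they are not implied by the general assumptions of that article. Some strengthening is unavoidable, since Proposition \ref{prop:counter} shows that the finite-sample bound can fail under those assumptions. As in \cite{jy}, running the maximally coupled algorithms requires the transition densities.

Section \ref{sec:mod} contains the notation and models, and Section \ref{sec:algo} the algorithms. The general results are stated in Section \ref{sec:theory} and applied to diffusions in Section \ref{sec:appl}. Section \ref{sec:summary} is a summary. All proofs are in the appendix.

\section{Notation and Models}\label{sec:mod}

\subsection{Notations}

The state space $\X$ is a standard Borel space with a $\sigma$-finite measure $dx$. We fix a measurable $v:\X\to[1,\infty)$, with level sets $\mathsf{C}_R=\{v\leq R\}$. A \emph{weight} is a function $u=v^\xi$ with $\xi\in(0,1]$. Inequalities between powers of $v$ refer to their exponents.

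For a function $\varphi$ put $\|\varphi\|=\sup|\varphi|$ and $\|\varphi\|_u=\sup|\varphi|/u$. For a signed measure $\zeta=\zeta_+-\zeta_-$ put $\|\zeta\|_u=|\zeta|(u)$ and $\|\zeta\|_{\tv}=|\zeta|(1)/2$. We write
$$
(\varphi\otimes\psi)(x,y)=\varphi(x)\psi(y),\qquad u^\oplus(x,y)=u(x)+u(y),\qquad A=\{(x,y):x\neq y\}.
$$
The \emph{maximal coupling} of probability measures $\mu,\nu$ places $\mu\wedge\nu$ on the diagonal and $\Xi(\mu-\nu)$ on $A$, where
$$
\Xi(\zeta)=\frac{\zeta_+\otimes\zeta_-}{\zeta_+(1)},\qquad \Xi(0)=0.
$$
Under this coupling, $\I_Au^\oplus$ has expectation $\|\mu-\nu\|_u$. The standard normal distribution function is $\Theta$.

\subsection{Models}

The two models are labelled $s\in\{f,c\}$. They have initial laws $\eta_0^s$, Markov kernels $M_n^s$ and common potentials $G_n>0$. Set
$$
\Psi_n(\mu)(dx)=\frac{G_n(x)\mu(dx)}{\mu(G_n)},\qquad \Phi_{n+1}^s(\mu)=\Psi_n(\mu)M_{n+1}^s,\qquad \eta_{n+1}^s=\Phi_{n+1}^s(\eta_n^s).
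$$
Thus $\eta_n^s$ is the predictor and $\Psi_n(\eta_n^s)$ is the filter. The quantity to be estimated is $[\eta_n^f-\eta_n^c](\varphi)$.

Let $Q_n^s(x,dy)=G_{n-1}(x)M_n^s(x,dy)$. For $p\leq n$ let $Q_{p,n}^s=Q_{p+1}^s\cdots Q_n^s$ and $\Phi_{p,n}^s=\Phi_n^s\circ\cdots\circ\Phi_{p+1}^s$, both being the identity if $p=n$. As in \cite{jy}, put
$$
h_{p,n}^s=\frac{Q_{p,n}^s(1)}{\eta_p^s(Q_{p,n}^s(1))},\qquad D_{p,n}^s(\varphi)=\frac{Q_{p,n}^s(\varphi-\eta_n^s(\varphi))}{\eta_p^s(Q_{p,n}^s(1))}.
$$
With $n$ and $\varphi$ understood, we use the two functions
$$
g_p=D_{p,n}^f(\varphi)\otimes1-1\otimes D_{p,n}^c(\varphi),\qquad g_p'=D_{p,n}^c(\varphi)\otimes1-1\otimes D_{p,n}^c(\varphi).
$$

\subsection{Example}\label{sec:ex}

Consider the diffusion on $\X=\mathbb{R}^d$ given by
\begin{equation}\label{eq:sde}
dZ_t=\{-\vartheta Z_t+a(Z_t)\}dt+b(Z_t)dW_t,\qquad Z_0=x^*.
\end{equation}
Here $a$ and $b$ are smooth and bounded, with bounded derivatives of all orders, and $bb^T$ is uniformly positive definite. Let $M$ be the transition kernel over unit time, and let $M^l$ be its Euler approximation with step $\Delta_l=2^{-l}$. We take $\vartheta\in(0,2)\setminus\{1\}$, so that $0<|1-\vartheta\Delta_l|<1$ for all $l\geq0$. Any other $\vartheta>0$ is handled by discarding finitely many coarse levels.

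The potentials are the likelihoods of the observations. We write $\eta_n^l$ for the predictor with initial law $M^l(x^*,\cdot)$ and kernel $M^l$, and $\eta_n$ for the one built from $M$. At level $l\geq 1$, the labels $(f,c)$ stand for $(l,l-1)$.

\section{Algorithms}\label{sec:algo}

\subsection{General Coupled Particle Filters}

At time $n$ a CPF holds pairs $X_n^i=(X_n^{i,f},X_n^{i,c})$, $1\leq i\leq N$. Let $\F_n$ be generated by the pairs up to time $n$, with $\F_{-1}$ trivial, and put
$$
\eta_n^{N,s}=\frac1N\sum_{i=1}^N\delta_{X_n^{i,s}},\qquad \mu_0^s=\eta_0^s,\qquad \mu_{n+1}^s=\Phi_{n+1}^s(\eta_n^{N,s}).
$$
Given $\F_{n-1}$, the pairs $X_n^i$ are i.i.d.~from an $\F_{n-1}$-measurable coupling $\check\mu_n$ of $(\mu_n^f,\mu_n^c)$. All four algorithms in \cite{jy} have this form. The error of the estimator is
$$
\Err=[\eta_n^{N,f}-\eta_n^{N,c}](\varphi)-[\eta_n^f-\eta_n^c](\varphi).
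$$

\subsection{Maximal Coupling}

The MCPF takes $\check\mu_n$ to be the maximal coupling. Let $\check\eta_p^C$ be the maximal coupling of $(\eta_p^f,\eta_p^c)$. The asymptotic variance in \cite[Theorem 4.1]{jy} is
\begin{equation}\label{eq:sigma}
\sigma_n^{2,C}(\varphi)=\sum_{p=0}^n\check\eta_p^C(g_p^2).
\end{equation}
A maximal coupling can be sampled by rejection \cite{thor}. This uses at most two proposals on average, and evaluates both densities at each proposal. Since $\mu_n^s$ is a mixture of $N$ components, one step of the MCPF costs $\mathcal{O}(N^2)$.

\subsection{Batched Maximal Coupling}

The following variant, which we call the BMCPF, has a batch size $m\geq1$. At time $0$ it agrees with the MCPF. Given $\F_n$, let $\omega^{i,s}=G_n(X_n^{i,s})/\sum_jG_n(X_n^{j,s})$ and
$$
\pi=\sum_{i:X_n^{i,f}=X_n^{i,c}}(\omega^{i,f}\wedge\omega^{i,c})\delta_{X_n^{i,f}},\qquad \pi^s=\Psi_n(\eta_n^{N,s})-\pi,\qquad r=1-\pi(1).
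$$
Each new pair is generated independently, as follows.
\begin{enumerate}
\item With probability $1-r$, draw $x$ from $\pi/(1-r)$. Sample the maximal coupling of $M_{n+1}^f(x,\cdot)$ and $M_{n+1}^c(x,\cdot)$.
\item Otherwise, draw $x_1^s,\dots,x_m^s$ from $\pi^s/r$ for $s\in\{f,c\}$, all independently. Sample the maximal coupling of the two mixtures $m^{-1}\sum_jM_{n+1}^s(x_j^s,\cdot)$.
\end{enumerate}
The marginals of a new pair are $(\pi+\pi^s)M_{n+1}^s=\mu_{n+1}^s$, so this is a CPF. One step has expected cost $\mathcal{O}(mN)$. The splitting of the weights follows the index coupling of \cite{chopin}. Small sub-mixtures are used to save work in multiple importance sampling \cite{elvira}. Here their purpose is to let the residual ancestors cancel each other.

\subsection{Wasserstein Coupled Resampling}

In Section \ref{sec:ex} with $d=1$, let $\check M$ be the coupling of $M^l$ and $M^{l-1}$ through a common Brownian path. The WCPF resamples from the quantile coupling of the weighted clouds and then applies $\check M$. Its limit $\check\eta_p^W$ is the quantile coupling of $\Psi_{p-1}(\eta_{p-1}^f)$ and $\Psi_{p-1}(\eta_{p-1}^c)$, followed by $\check M$. For $p=0$ both of these measures are read as $\delta_{x^*}$. The asymptotic variance is $\sigma_n^{2,W}(\varphi)=\sum_{p=0}^n\check\eta_p^W(g_p^2)$; see \cite[Theorem 3.1]{ballesio}.

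\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

The constants in the following assumptions do not depend on $n$ or $s$.
\begin{itemize}
\item[(\textbf{S1})] For some $\delta\in(0,1)$, $\eta_0^s(v)\leq C$ and $M_n^s(v)\leq Cv^{1-\delta}$.
\item[(\textbf{S2})] $G_n\leq C$, and $G_n\geq1/C_R$ on each $\mathsf{C}_R$. For each $\kappa>0$, $G_n(x)\leq C_\kappa v(x)^\kappa G_n(y)$ whenever $v(y)\leq v(x)$.
\item[(\textbf{S3})] $M_n^s$ has a density $M_n^s(x,y)\leq C$, which is at least $1/C_R$ on each $\mathsf{C}_R\times\mathsf{C}_R$. For each $\xi>0$, $\int v^{-\xi}dx\leq C_\xi$.
\item[(\textbf{S4})] There is an $\eps\in(0,1]$ such that, for each weight $u\leq v^{1/3}$,
$$
\|\eta_0^f-\eta_0^c\|_u\leq C_u\eps,\qquad \|M_n^f(x,\cdot)-M_n^c(x,\cdot)\|_u\leq C_u\eps\,u(x)^2.
$$
\end{itemize}
The drift condition (H1) of \cite{jy} is imposed on $Q_n^s$, whereas (S1) is imposed on $M_n^s$. The two are equivalent when the potentials are bounded above and below. The last part of (S2) says that selection does not strongly favour the tails. It plays the role of the monotonicity condition in \cite{caffarel,dgj}. Bounded densities are also assumed in the CLT for the MCPF in \cite{jy}, and (S4) is the estimate in Lemma F.1 there. We do not need the conditions (H6) and (H7) of \cite{jy}.

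From now on, constants $C<\infty$ and $\rho\in[1/2,1)$ depend only on the constants in (S1--4) and on the fixed parameters of the statement concerned. \emph{They never depend on $n$, $N$, $\eps$, $m$ or $\varphi$.} Test functions are measurable, with $\|\varphi\|\leq1$.

\subsection{Finite-Sample Bounds}

The first result is proved in Appendix \ref{app:common}.

\begin{theorem}\label{th:general}
Assume (S1--4). For any CPF and all $n\geq0$, $N\geq1$, we have $|\E[\Err]|\leq C/N$ and
$$
N\,\E[\Err^2]\leq4\sum_{p=0}^n\E\big[\check\mu_p((g_p')^2)\big]+C\Big(\eps^2+\frac1N\Big).
$$
For any weight $u$, the $p$th summand is at most $C\rho^{n-p}\E[\check\mu_p(\I_Au^\oplus)]$.
\end{theorem}

The term $\eps^2$ replaces the term $B(n,f,c,\varphi,\xi)$ of \cite[Theorem 4.3]{jy}, which is of first order in the distance between the models. The sum involves the random couplings $\check\mu_p$, and the main work is to control these. This is done in Appendix \ref{app:moment} and gives our main result.

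\begin{theorem}\label{th:moment}
Assume (S1--4) and let $q\geq2$. There exist $C$ and $m_0$, depending only on $q$ and the constants in (S1--4), such that for the MCPF, and for the BMCPF with $m\geq m_0$,
$$
\sup_{n\geq0}\E\big[|\Err|^q\big]\leq C\Big\{\Big(\frac{\eps}{N}\Big)^{q/2}+\frac{\eps}{N^{q-1}}\Big\}\qquad\text{for all }N\geq1.
$$
In particular $\sup_{n\geq0}\E[\Err^2]\leq C\eps/N$.
\end{theorem}

\subsection{Central Limit Theorem}

Write $\sigma_n$ for the square root of \eqref{eq:sigma}, and let $Z$ be a standard normal variable. The next two results are proved in Appendix \ref{app:clt}.

\begin{theorem}\label{th:clt}
Assume (S1--4), and fix $\kappa\in(0,1/2)$ and $c_0>0$. For the MCPF, the following hold for all $n\geq0$ and all $N$ with $N\eps\geq1$.
\begin{enumerate}
\item We have $\sigma_n^2\leq C\eps$ and $|N\E[\Err^2]-\sigma_n^2|\leq C\eps(N\eps)^{\kappa-1/2}$.
\item If the first three derivatives of $F:\mathbb{R}\to\mathbb{R}$ are bounded by one, then
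$$
\big|\E\big[F\big(\sqrt{N/\eps}\,\Err\big)\big]-\E\big[F(\sigma_nZ/\sqrt\eps)\big]\big|\leq C(N\eps)^{\kappa-1/2}.
$$
\item If the last term of \eqref{eq:sigma} satisfies $\check\eta_n^C(g_n^2)\geq c_0\eps$, then
$$
\sup_{t\in\mathbb{R}}\big|\PP\big(\sqrt N\Err\leq t\sigma_n\big)-\Theta(t)\big|\leq C(N\eps)^{\kappa-1/2}.
$$
\end{enumerate}
One can take $\kappa=0$ if $\min_{p\leq n}\|\eta_p^f-\eta_p^c\|_{\tv}\geq c_0\eps$. One can also take $\kappa=0$ if $v$ is bounded, with $C$ then depending on $\sup v$.
\end{theorem}

\begin{cor}\label{cor:iff}
Consider a sequence of pairs of models which satisfy (S1--4) with the same constants. Let $\eps$, $N$, $n\geq1$ and $\varphi$ vary arbitrarily along the sequence, subject to $\sigma_n^2\geq c_0\eps$. Then, for the MCPF, $\sqrt N\Err/\sigma_n$ converges in law to $\mathcal{N}(0,1)$ if and only if $N\eps\to\infty$.
\end{cor}

No restriction is placed on the growth of $n$. The sample size which governs the normal approximation is $N\eps$ and not $N$.

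\subsection{Sharpness}

The following results are proved in Appendix \ref{app:sharp}.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item Let $t_n=\|\eta_n^f-\eta_n^c\|_{\tv}$. There is an indicator function $\varphi$ such that every CPF with $N\geq2$ satisfies
$$
\E[\Err^2]\geq\frac{t_n(1-t_n)}{N}-\frac1{2N^2}.
$$
\item Assume (S1--4) and $N\eps\geq1$, and let $\varphi$ be any indicator function. For the MCPF, the Kolmogorov distance between $\Err$ and any continuous law is at least $(N\eps)^{-1/2}/C$.
\end{enumerate}
\end{prop}

Thus, when $t_n$ is of order $\eps$, $\eps$ is small and $N\eps$ is large, no CPF improves on the order $\eps/N$ over bounded test functions. Also, the exponent $1/2$ in part 3 of Theorem \ref{th:clt} cannot be increased.

\begin{prop}\label{prop:counter}
There is a family of pairs of models, indexed by $\eps\in(0,1]$, which satisfies (S2--4) and the conditions (H1--6) of \cite{jy} with fixed constants, and has the following property. For some indicator function $\varphi$, every CPF and every $N$ satisfy $\liminf_{n\to\infty}\E[\Err^2]\geq\eps^2/C$.
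\end{prop}

\section{Application to Partially Observed Diffusions}\label{sec:appl}

We return to Section \ref{sec:ex}. The proofs for this section are in Appendix \ref{app:diff}.

\subsection{A General Result}

We assume that the likelihoods satisfy one of the following conditions.
\begin{itemize}
\item[(\textbf{G})] Either $C^{-1}\exp\{-C|x|^\beta\}\leq G_n(x)\leq C$ for some $\beta\in[0,2)$, or $G_n(x)=\exp\{-|y_n-x|^2/(2\tau^2)\}$ with $\sup_n|y_n|<\infty$.
\end{itemize}

\begin{prop}\label{prop:diff}
Assume (G). For small $\gamma>0$, the models at levels $(l,l-1)$ satisfy (S1--4) with $v(x)=\exp\{\gamma|x|^2\}$ and $\eps=\Delta_l$. The constants do not depend on $l\geq1$.
\end{prop}

This includes the example of \cite[Section 5.6]{jy}, in which $d=1$, $\vartheta=3/2$, $a=0$, $b=1$ and $G_n$ is bounded below. No upper limit on the level is needed.

\subsection{MCPF and BMCPF}

By Theorem \ref{th:moment}, the estimate of $[\eta_n^l-\eta_n^{l-1}](\varphi)$ has MSE at most $C\Delta_l/N$ for all $n$, $l$ and $N$. Run a PF with $N_0$ particles at level $0$. Independently for each $1\leq l\leq L$, run an MCPF, or a BMCPF with $m=m_0$, with $N_l$ pairs. Let $\hat\eta_n(\varphi)$ be the sum of the $L+1$ estimates.

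\begin{cor}\label{cor:ml}
Assume (G). Then
$$
\sup_{n\geq0}\E\big[(\hat\eta_n(\varphi)-\eta_n(\varphi))^2\big]\leq C\Big\{\sum_{l=0}^L\frac{\Delta_l}{N_l}+\Big(\sum_{l=0}^L\frac1{N_l}\Big)^2+\Delta_L^2\Big\}.
$$
\end{cor}

For a tolerance $\mathsf{e}\in(0,1/2)$, take $L=\lceil\log_2(1/\mathsf{e})\rceil$ and $N_l=\lceil\mathsf{e}^{-2}L\Delta_l\rceil$. The MSE is then $\mathcal{O}(\mathsf{e}^2)$ at all times. Suppose that a draw from $M^l$ and an evaluation of its density each cost $\mathcal{O}(\Delta_l^{-1})$. The BMCPF then has expected cost $\mathcal{O}(\mathsf{e}^{-2}\log(\mathsf{e})^2)$ per observation, which is the cost computed in \cite[Section 2.3.1]{jy} for exact sampling. The supposition holds for linear diffusions. For general $a$ and $b$ the error bounds remain valid, but the density of $M^l$ has no closed form.

\subsection{WCPF}

\begin{prop}\label{prop:was}
Let $d=1$, assume (G), and suppose that the $G_n$ are Lipschitz uniformly in $n$. If $\|\varphi\|\leq1$ and $\varphi$ is $1$-Lipschitz, then $\sigma_n^{2,W}(\varphi)\leq C\Delta_l$ for all $n\geq0$ and $l\geq1$.
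\end{prop}

For this class of models, this removes the loss in the exponent in \cite[Proposition 5.3]{jy}.

\section{Summary}\label{sec:summary}

Under (S1--4), the time-uniform variance rate of the MCPF holds at every sample size, and it can be achieved at linear cost. The normal approximation is uniform in time and is governed by $N\eps$. Two questions are left open. The first is to obtain these bounds for a version of the BMCPF which does not evaluate transition densities. The second is to relax the uniform conditions in (S2), for instance to allow unbounded data with a Gaussian likelihood.

\appendix

\section{Common Proofs}\label{app:common}

Each appendix starts with the proofs of the results in the main text. The lemmas which follow do not depend on those proofs, and can be read in order. Throughout, $\E_n=\E[\,\cdot\,|\F_{n-1}]$ and
$$
\lambda=N\eps,\qquad V_n^s=\eta_n^{N,s}-\mu_n^s,\qquad \theta_n^s=\mu_n^s-\eta_n^s,\qquad L_n^s=D_{n-1,n}^s,\qquad \alpha=1-\delta/2.
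$$
We increase $\rho<1$ when necessary. In Appendices \ref{app:common}--\ref{app:clt} we assume (S1--4). By Jensen's inequality, $M_n^s(u)\leq Cu^{1-\delta}$ for every weight $u$.

\begin{proof}[Proof of Theorem \ref{th:general}]
Part 4 of Lemma \ref{lem:path} gives
\begin{equation}\label{eq:master}
\Err=\sum_{p=0}^nY_p+\mathcal{R}_n,\qquad Y_p=\frac1N\sum_{i=1}^N\{g_p(X_p^i)-\check\mu_p(g_p)\},\qquad \E[|N\mathcal{R}_n|^q]\leq C_q,
\end{equation}
for every $q\geq 1$, where $\mathcal{R}_n$ is $\F_{n-1}$-measurable. For any weight $u$, Lemma \ref{lem:stab} applied with $u^{1/3}$ gives
\begin{equation}\label{eq:g}
|g_p'|\leq C\rho^{n-p}\I_Au^\oplus,\qquad |g_p-g_p'|\leq C\eps\rho^{n-p}\,u\otimes1.
\end{equation}
The $Y_p$ are martingale differences, so the bound on the bias follows. Moreover, by \eqref{eq:g} and Lemma \ref{lem:drift},
$$
N\E[Y_p^2]\leq\E[\check\mu_p(g_p^2)]\leq2\E[\check\mu_p((g_p')^2)]+C\eps^2\rho^{n-p}.
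$$
Summing over $p$ proves the MSE bound. The final assertion is \eqref{eq:g} with $u^{1/2}$ in place of $u$.
\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:drift}
Let $u$ be a weight and $\mu$ a probability measure. Then $\Phi_n^s(\mu)(u)\leq\mu(u)/2+C$ and $\Psi_n(\mu)(u)\leq C\mu(u^2)$. If $\mu(u)\leq R$, then $\mu(G_n)\geq1/C_R$. For any CPF, $\eta_n^s(v)\leq C$ and $\E[\eta_n^{N,s}(v)]=\E[\mu_n^s(v)]\leq C$.
\end{lem}

\begin{proof}
Let $\xi,\kappa>0$ and $B=\{v^\xi\leq2\mu(v^\xi)\}$, so that $\mu(B)\geq1/2$. For $x\notin B$, integrating the last inequality of (S2) over $y\in B$ gives $G_n(x)\leq Cv(x)^\kappa\mu(G_n)$. Hence
$$
\Psi_n(\mu)(v^\xi)\leq2\mu(v^\xi)+C\mu(v^{\xi+\kappa})\leq C\mu(v^{\xi+\kappa}).
$$
This gives the bound on $\Psi_n$. It also gives
$$
\Phi_n^s(\mu)(u)\leq C\Psi_{n-1}(\mu)(u^{1-\delta})\leq C\mu(u^{\alpha})\leq\mu(u)/2+C.
$$
If $\mu(u)\leq R$, then $\mu(u\leq2R)\geq1/2$, and (S2) bounds $\mu(G_n)$ below. The moment bounds follow by iteration with $u=v$.
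\end{proof}

The next lemma is the inequality behind the proof of Harris' theorem in \cite{hm}.

\begin{lem}\label{lem:harris}
Let $r\in(0,1)$, $b>0$, $a\in(0,1]$ and $R=2b/(1-r)$. There exist $\beta>0$ and $\rho<1$, depending only on $r,a,b$, with the following property. If $W\geq0$, $W'\leq rW+b$ and $P\leq1-a\I_{\{W\leq R\}}$, then $P+\beta W'\leq\rho(1+\beta W)$.
\end{lem}

\begin{proof}
Take $\beta=a/(2b)$. If $W\leq R$, then $P+\beta W'\leq1-a/2+r\beta W$. If $W>R$, then $P+\beta W'\leq1+(1+r)\beta W/2$. The ratio of the last expression to $1+\beta W$ decreases in $W$ and is below one at $W=R$.
\end{proof}

Part 1 of the next lemma is due to Whiteley \cite{whiteley}, and the first bound in part 3 is of the kind proved in \cite{jy}. We give a short proof under our assumptions, which shows that the constants are uniform.

\begin{lem}\label{lem:stab}
Let $u$ be a weight, $0\leq p\leq n$ and $\|\psi\|_u\leq1$.
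\begin{enumerate}
\item $h_{p,n}^s\leq Cu$, $h_{p,n}^s\geq1/C_R$ on $\mathsf{C}_R$, and $\|D_{p,n}^s(\psi)\|_u\leq C\rho^{n-p}$.
\item If $\mu(u),\nu(u)\leq R$, then $\|\Phi_{p,n}^s(\mu)-\Phi_{p,n}^s(\nu)\|_u\leq C_R\rho^{n-p}\|\mu-\nu\|_u$.
\item If $u\leq v^{1/3}$, then $\|\eta_n^f-\eta_n^c\|_u\leq C\eps$ and $\|D_{p,n}^f(\psi)-D_{p,n}^c(\psi)\|_{u^2}\leq C\eps\rho^{n-p}$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part 1.} Omit $s$, and write $h_p=h_{p,n}$ and $\bar Q_{p+1}=Q_{p+1}/\eta_p(G_p)$. Then $h_p=\bar Q_{p+1}(h_{p+1})$, $h_n=1$ and $\eta_p(h_p)=1$. By Lemma \ref{lem:drift}, (S2) and (S3), the densities of $\bar Q_{p+1}$ and of $\eta_{p+1}=\eta_p\bar Q_{p+1}$ are bounded above, and are bounded below on level sets. In particular $\int_{\mathsf{C}_R}h_{p+1}dx\leq C_R$, and $\int_{\mathsf{C}_R}dx\geq1/C$ for large $R$.

For the upper bound on $h_p$ we may suppose $u^2\leq v$. Then
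$$
\bar Q_{p+1}(u\I_{\{u>R\}})\leq R^{-\delta}\bar Q_{p+1}(u^{1+\delta})\leq CR^{-\delta}u.
$$
For large $R$ this yields $\|h_p\|_u\leq C_R+\|h_{p+1}\|_u/2$, so $h_p\leq Cu$. It follows that $\eta_{p+1}(h_{p+1}\I_{\{v>R\}})\leq CR^{-1/2}$. Hence $\int_{\mathsf{C}_R}h_{p+1}dx\geq1/C$ for large $R$, which gives the lower bound on $h_p$.

Consider the Markov kernels $P_{p+1}(x,dy)=\bar Q_{p+1}(x,dy)h_{p+1}(y)/h_p(x)$. Since $\bar Q_{p+1}(u)\leq u/2+C\I_{\mathsf{C}_R}$ for some $R$, we have
$$
P_{p+1}(u/h_{p+1})\leq\tfrac12\,u/h_p+C.
$$
Since $h_p\leq Cu^{1/2}$, each set $\{u/h_p\leq R\}$ lies in a fixed level set. On that level set the kernels $P_{p+1}(x,\cdot)$ have a common component of mass at least $1/C_R$.

Run two chains $x_j,x_j'$ with these kernels, coupled maximally at each step. By Lemma \ref{lem:harris}, the expectation of $\I_A\{1+\beta(u/h_j)^\oplus\}$ at $(x_j,x_j')$ contracts by a factor $\rho$ at each step. Start from $x_p=x$ and $x_p'\sim h_p\eta_p$, so that $x_n'\sim\eta_n$. Then
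$$
|D_{p,n}(\psi)(x)|=h_p(x)\,|\E[\psi(x_n)-\psi(x_n')]|\leq C\rho^{n-p}h_p(x)\Big(1+\frac{u(x)}{h_p(x)}+\eta_p(u)\Big)\leq C\rho^{n-p}u(x).
$$

\textbf{Part 2.} We have $\Phi_{p,n}(\mu)(\psi)=\eta_n(\psi)+\mu(D_{p,n}(\psi))/\mu(h_p)$, and $\mu(h_p)\geq1/C_R$. Subtract the same formula for $\nu$ and apply part 1.

\textbf{Part 3.} Reading $\Phi_0^c(\eta_{-1}^f)$ as $\eta_0^c$, we have
$$
\eta_n^f-\eta_n^c=\sum_{p=0}^n\big\{\Phi_{p,n}^c(\eta_p^f)-\Phi_{p,n}^c(\Phi_p^c(\eta_{p-1}^f))\big\}.
$$
By part 2, (S4) and Lemma \ref{lem:drift}, the $p$th term has norm at most $C\eps\rho^{n-p}$. This proves the first bound, and the second one when $p=n$. Next,
\begin{equation}\label{eq:L}
L_p^s(\psi)=\frac{Q_p^s(\psi)-Q_p^s(1)\eta_p^s(\psi)}{\eta_{p-1}^s(G_{p-1})},
\end{equation}
so $\|L_p^f(\psi)-L_p^c(\psi)\|_{u^2}\leq C\eps$. For $p<n$ we have $D_{p,n}^s=L_{p+1}^s\cdots L_n^s$. Change one factor at a time, and apply part 1 with the weights $u$ and $u^2$. This gives the bound $C\eps(n-p)\rho^{n-p}$, and increasing $\rho$ removes the factor $n-p$.
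\end{proof}

\begin{lem}\label{lem:sample}
Let $Z_1,\dots,Z_N$ be i.i.d.~in a separable Hilbert space. For $a\in[1,2]$ and $q\geq a$,
\begin{equation}\label{eq:ros}
\E\Big\|\sum_i(Z_i-\E Z_i)\Big\|^q\leq C\big\{(N\E\|Z_1\|^a)^{q/a}+N\E\|Z_1\|^q\big\}.
\end{equation}
For a weight $u\leq v^{1/3}$, let $H_u=L_2(u^{2+\delta}dx)$. Then
$$
\|\psi\,dx\|_u\leq C\|\psi\|_{H_u},\qquad \|M_n^s(x,\cdot)\|_{H_u}\leq Cu(x)^\alpha.
$$
If $u\leq v^{1/9}$, then also $\|M_n^f(x,\cdot)-M_n^c(x,\cdot)\|_{H_u}\leq C\sqrt\eps\,u(x)^3$. The same bounds hold with $Q$ in place of $M$.
\end{lem}

\begin{proof}
By symmetrization and the Khintchine--Kahane inequality, the left side of \eqref{eq:ros} is at most
$$
C\E\Big(\sum_i\|Z_i\|^2\Big)^{q/2}\leq C\E\Big(\sum_i\|Z_i\|^a\Big)^{q/a}.
$$
Rosenthal's inequality for non-negative variables gives \eqref{eq:ros}. The comparison of norms follows from Cauchy--Schwarz and $\int u^{-\delta}dx\leq C$. Since the densities are bounded, the squares of the other two norms are at most $CM_n^s(u^{2+\delta})(x)\leq Cu(x)^{2-\delta}$ and $C\|M_n^f(x,\cdot)-M_n^c(x,\cdot)\|_{u^3}\leq C\eps u(x)^6$.
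\end{proof}

The last lemma of this appendix concerns each marginal filter separately. The expansion in part 4 is the usual one; see \cite{delm,jy}.

\begin{lem}\label{lem:path}
Let $z\leq v^{1/3}$ be a weight, and define
$$
e_n=\sum_{s\in\{f,c\}}\big\{\|V_n^sQ_{n+1}^s\|_z+|V_n^s(z)|\big\},\qquad \Gamma_0=0,\qquad \Gamma_{n+1}=\rho\Gamma_n+\sqrt Ne_n.
$$
If $\rho<1$ is close enough to one, the following hold for any CPF.
\begin{enumerate}
\item If $q\geq2$ and $z^q\leq v$, then $\E_n[\Gamma_{n+1}^q]\leq\rho\Gamma_n^q+C[\mu_n^f+\mu_n^c](z^q)$. Hence $\E[\Gamma_n^q]\leq C$.
\item $\|\theta_n^s\|_z\leq C\Gamma_n/\sqrt N$ and $\eta_n^{N,s}(z)\leq C(1+\Gamma_{n+1}/\sqrt N)$.
\item $\theta_{n+1}^s=(\theta_n^s+V_n^s)L_{n+1}^s+R_n^s$, where $\|R_n^s\|_z\leq C\Gamma_{n+1}^2/N$.
\item $[\eta_n^{N,s}-\eta_n^s](\varphi)=\sum_{p=0}^nV_p^s(D_{p,n}^s(\varphi))+\mathcal{R}_n^s$. Here $\mathcal{R}_n^s$ is $\F_{n-1}$-measurable, and $\E[|N\mathcal{R}_n^s|^q]\leq C_q$ for all $q\geq1$.
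\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part 1.} Lemma \ref{lem:sample} with $a=2$ gives $\E_n[(\sqrt Ne_n)^q]\leq C[\mu_n^f+\mu_n^c](z^q)$. Now use Lemma \ref{lem:drift} and the convexity inequality
\begin{equation}\label{eq:convex}
(\rho x+y)^q\leq\rho x^q+(1-\rho)^{1-q}y^q,\qquad x,y\geq0.
\end{equation}

\textbf{Part 2.} Omit $s$ and put $d_n=\|\theta_n\|_z$. Fix $j\geq1$ and let $\Sigma=e_n+\dots+e_{n+j-1}$. Lemma \ref{lem:drift} gives $\mu_{p+1}(z)\leq(\mu_p(z)+e_p)/2+C$. Therefore
$$
d_{n+j}\leq2^{-j}d_n+\Sigma+C_0,
$$
where $C_0$ does not depend on $j$. If $d_n+\Sigma\geq4C_0$, it follows that
\begin{equation}\label{eq:block}
d_{n+j}\leq(\tfrac14+C\rho^j)d_n+C\Sigma.
\end{equation}

Suppose instead that $d_n+\Sigma<4C_0$. For $n\leq p<n+j$, the measures $\mu_p$, $\mu_{p+1}$, $\eta_p^N$ and $\Phi_{p+1}(\mu_p)$ then have $z$-moments bounded independently of $j$. The identity
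$$
\mu_{p+1}-\Phi_{p+1}(\mu_p)=\frac{V_pQ_{p+1}-V_pQ_{p+1}(1)\,\Phi_{p+1}(\mu_p)}{\eta_p^N(G_p)}
$$
shows that this difference has $z$-norm at most $Ce_p$. We also have
$$
\theta_{n+j}=\Phi_{n,n+j}(\mu_n)-\Phi_{n,n+j}(\eta_n)+\sum_{p=n}^{n+j-1}\big\{\Phi_{p+1,n+j}(\mu_{p+1})-\Phi_{p+1,n+j}(\Phi_{p+1}(\mu_p))\big\}.
$$
Part 2 of Lemma \ref{lem:stab} now gives \eqref{eq:block} in this case too.

Choose $j_0$ with $C\rho^{j_0}\leq1/4$. Iterate \eqref{eq:block} backwards in blocks of length $j_0$, ending with a possibly shorter block which starts from $d_0=0$. After increasing $\rho$, we obtain $d_n\leq C\sum_{p<n}\rho^{n-p}e_p$. The second bound follows from $\eta_n^N(z)\leq\eta_n(z)+d_n+e_n$.

\textbf{Part 3.} By \eqref{eq:L}, $\eta_nL_{n+1}=0$ and $\eta_n^NL_{n+1}=\{\eta_n^N(G_n)/\eta_n(G_n)\}\theta_{n+1}$. Thus the identity holds with
$$
R_n=-\frac{[\theta_n+V_n](G_n)}{\eta_n(G_n)}\,\theta_{n+1}.
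$$
As $|V_n(G_n)|\leq e_n$, the bound follows from part 2.

\textbf{Part 4.} Each $R_p$ is $\F_p$-measurable and has zero mass. Iterating part 3 gives the expansion, with $\mathcal{R}_n=\sum_{p<n}R_p(D_{p+1,n}(\varphi))$. Hence $|N\mathcal{R}_n|\leq C\sum_{p<n}\rho^{n-p}\Gamma_{p+1}^2$. For $q\geq2$, apply part 1 with $z=v^{1/(2q)}$ and exponent $2q$.
\end{proof}

\section{Proofs for the Finite-Sample Bound}\label{app:moment}

We treat the two algorithms together, reading $m^{\alpha-1}$ as $0$ for the MCPF. Define
$$
K_n=\sum_{i=1}^N\I_A(X_n^i),\qquad T_n(u)=\sum_{i=1}^N(\I_Au^\oplus)(X_n^i),\qquad k_n(u)=\E_n[T_n(u)]=N\check\mu_n(\I_Au^\oplus).
$$
Thus $K_n$ counts the pairs which disagree. Fix an even integer $q\geq4$, and set
$$
w=v^{1/(32q^2)},\qquad z=w^{4q},\qquad \bar z=z^{2q}=v^{1/4},\qquad U_n=[\mu_n^f+\mu_n^c](\bar z),\qquad \Lambda=1+\lambda.
$$
The process $\Gamma_n$ is that of Lemma \ref{lem:path} for this $z$.

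\begin{proof}[Proof of Theorem \ref{th:moment}]
As $q$ is arbitrary, it suffices to prove the theorem for exponents $q_0\in[2,q/2]$.

Suppose first that $\lambda\geq1$. For $j\geq1$, \eqref{eq:g} with $u=w^{1/j}$ gives
\begin{equation}\label{eq:gj}
N\check\mu_p(|g_p|^j)\leq C\rho^{n-p}\{k_p(w)+\lambda\mu_p^f(w)\}.
\end{equation}
Proposition \ref{prop:lyap} gives $\E[k_p(w)^q]\leq C\lambda^q$. Hence \eqref{eq:ros} with $a=2$ yields $\E[|NY_p|^{q_0}]\leq C\rho^{n-p}\lambda^{q_0/2}$. By \eqref{eq:master} and Minkowski's inequality, $\E[|N\Err|^{q_0}]\leq C\lambda^{q_0/2}$.

Suppose now that $\lambda\leq1$. Part 3 of Lemma \ref{lem:stab} gives $|N\Err|\leq2K_n+C\lambda$. Proposition \ref{prop:coal} then gives $\E[|N\Err|^{q_0}]\leq C\lambda$.
\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:chi}
Let $\chi_n=\theta_n^f-\theta_n^c$ and $J_n(u)=N\|V_n^fQ_{n+1}^f-V_n^cQ_{n+1}^c\|_u$. For a weight $u\leq w^q$,
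\begin{equation}\label{eq:chi}
N\|\chi_n\|_u\leq C\sum_{p<n}\rho^{n-p}\big\{J_p(u)+\sqrt\lambda\,\Gamma_{p+1}+\Gamma_{p+1}^2\big\}.
\end{equation}
Moreover,
\begin{align}
\E_n[J_n(w^q)]&\leq C\{k_n(w^q)^\alpha+\Lambda U_n\},\label{eq:J1}\\
\E_n[J_n(w)^q]&\leq C\{k_n(w)^{\alpha q}+k_n(w^q)+\Lambda^qU_n\},\label{eq:J2}\\
\E_n[J_n(w^{1/2})^2]&\leq C\{k_n(w)+\lambda U_n\}.\label{eq:J3}
\end{align}
\end{lem}

\begin{proof}
Part 3 of Lemma \ref{lem:path} gives
$$
\chi_{n+1}-\chi_nL_{n+1}^c=\theta_n^f(L_{n+1}^f-L_{n+1}^c)+(V_n^fL_{n+1}^f-V_n^cL_{n+1}^c)+(R_n^f-R_n^c).
$$
By part 3 of Lemma \ref{lem:stab} and \eqref{eq:L}, the first two terms on the right have $u$-norms at most $C\eps\|\theta_n^f\|_{u^2}$ and $CJ_n(u)/N+C\eps e_n$. The third has $u$-norm at most $C\Gamma_{n+1}^2/N$. Now $u^2\leq z$, $\eps\sqrt N\leq\sqrt\lambda$ and $\chi_0=0$. Iterating with part 1 of Lemma \ref{lem:stab} proves \eqref{eq:chi}.

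The quantity $J_n(u)$ is the $u$-norm of the centred sum over $i$ of
$$
\{Q_{n+1}^c(X_n^{i,f},\cdot)-Q_{n+1}^c(X_n^{i,c},\cdot)\}+[Q_{n+1}^f-Q_{n+1}^c](X_n^{i,f},\cdot).
$$
By Lemma \ref{lem:sample}, the two parts have $H_u$-norms at most $C(\I_Au^\oplus)(X_n^i)^\alpha$ and $C\sqrt\eps\,u(X_n^{i,f})^3$. Apply \eqref{eq:ros} to the two sums separately, using Jensen's inequality for first moments. For the first sum take $a=1/\alpha$ in \eqref{eq:J1} and \eqref{eq:J2}, and $a=2$ in \eqref{eq:J3}. For the second sum take $a=2$.
\end{proof}

\begin{lem}\label{lem:coupling}
The following hold for both algorithms.
\begin{enumerate}
\item For a weight $u\leq w^q$,
$$
k_{n+1}(u)\leq N\|\chi_{n+1}\|_u+Cm^{\alpha-1}T_n(u)+C\Lambda(1+\Gamma_{n+1}^2).
$$
\item For a weight $u\leq v^{1/4}$, we have $k_0(u)\leq C\lambda$. On $\{K_n=0\}$ we have $k_{n+1}(u)\leq C\lambda\eta_n^{N,f}(u^4)$.
\item On $\{\Gamma_{n+1}\leq R\}$ we have $\check\mu_{n+1}(A)\leq1-1/C_R$.
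\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Part 1.} By Lemma \ref{lem:stab}, $N\|\mu_{n+1}^f-\mu_{n+1}^c\|_u\leq N\|\chi_{n+1}\|_u+C\lambda$. This settles the MCPF.

For the BMCPF, let $\nu^s$ be the random mixture in step 2. Given $\F_n$, its mean is $\pi^sM_{n+1}^s/r$. By Lemma \ref{lem:sample} with $a=1/\alpha$,
$$
\E\big[\|\nu^s-\pi^sM_{n+1}^s/r\|_u\,\big|\,\F_n\big]\leq Cm^{\alpha-1}(\pi^s(u)/r)^\alpha\leq Cm^{\alpha-1}\pi^s(u)/r.
$$
Also $\pi^fM_{n+1}^f-\pi^cM_{n+1}^c=\mu_{n+1}^f-\mu_{n+1}^c-\pi(M_{n+1}^f-M_{n+1}^c)$. Adding the contributions of the two steps and using (S4), we obtain
$$
k_{n+1}(u)\leq N\|\mu_{n+1}^f-\mu_{n+1}^c\|_u+C\lambda\pi(u^2)+Cm^{\alpha-1}N[\pi^f+\pi^c](u).
$$
By Lemmas \ref{lem:drift} and \ref{lem:path},
$$
[\pi+\pi^s](u^2)\leq C\eta_n^{N,s}(z)\leq C(1+\Gamma_{n+1}/\sqrt N).
$$
It remains to show that $N\pi^s(u)\leq CT_n(u)+C\Gamma_{n+1}^2$. If $\Gamma_{n+1}\geq\sqrt N$, this follows from the last display. Otherwise $\eta_n^{N,s}(z)\leq C$, so $\eta_n^{N,s}(G_n)\geq1/C$ and $\omega^{i,s}\leq C/N$. We also have $|[\eta_n^{N,f}-\eta_n^{N,c}](G_n)|\leq CT_n(u)/N$. Hence $|\omega^{i,f}-\omega^{i,c}|\leq CT_n(u)/N^2$ at the indices where the pair agrees. Summing over both kinds of indices gives $N\pi^s(u)\leq CT_n(u)$.

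\textbf{Part 2.} The bound at time $0$ is (S4). If $K_n=0$, the two weighted clouds coincide. Then (S4) gives $k_{n+1}(u)\leq C\lambda\Psi_n(\eta_n^{N,f})(u^2)$, and Lemma \ref{lem:drift} applies.

\textbf{Part 3.} By convexity, $\check\mu_{n+1}(A)$ is at most the expectation of $\|M_{n+1}^f(x^f,\cdot)-M_{n+1}^c(x^c,\cdot)\|_{\tv}$ under some coupling $(x^f,x^c)$ of the measures $\Psi_n(\eta_n^{N,s})$. These measures have $w$-moments at most $C_R$. So both points lie in a fixed level set with probability at least $1/2$. On that event, (S3) bounds the distance away from one.
\end{proof}

\begin{prop}\label{prop:lyap}
There is an $m_0$ such that, for the MCPF and for the BMCPF with $m\geq m_0$, there are $\F_{n-1}$-measurable variables $\W_n\geq1$ and a constant $\varrho<1$ with
$$
\W_0\leq C,\qquad \E_n[\W_{n+1}]\leq\varrho\W_n+C,\qquad (k_n(w)/\Lambda)^q+\Gamma_n^{2q}+U_n\leq C\W_n.
$$
In particular $\E[\W_n]\leq C$ and $\E[k_n(w)^q]\leq C\Lambda^q$.
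\end{prop}

\begin{proof}
Fix a $\rho$ which is valid for the weights $w$, $w^q$ and $z$. For $u\in\{w,w^q\}$ define
$$
S_0(u)=\Lambda,\qquad S_{n+1}(u)=\rho S_n(u)+J_n(u)+m^{\alpha-1}T_n(u)+\Lambda(1+\Gamma_{n+1}^2).
$$
By \eqref{eq:chi} and Lemma \ref{lem:coupling}, $k_n(u)\leq CS_n(u)$, where $C$ does not depend on $m$. Lemmas \ref{lem:drift} and \ref{lem:path} give
\begin{equation}\label{eq:d12}
\E_n[U_{n+1}]\leq U_n/2+C,\qquad \E_n[\Gamma_{n+1}^{2q}]\leq\rho\Gamma_n^{2q}+CU_n.
\end{equation}
By Rosenthal's inequality, $\E_n[T_n(w)^q]\leq C\{k_n(w)^q+k_n(w^q)\}$. Together with \eqref{eq:J1}, \eqref{eq:J2} and \eqref{eq:convex}, this gives
\begin{align*}
\E_n[S_{n+1}(w^q)]&\leq(\rho+Cm^{\alpha-1})S_n(w^q)+CS_n(w^q)^\alpha+C\Lambda(U_n+\Gamma_n^{2q}),\\
\E_n[S_{n+1}(w)^q]&\leq(\rho+Cm^{\alpha-1})S_n(w)^q+CS_n(w)^{\alpha q}+CS_n(w^q)+C\Lambda^q(U_n+\Gamma_n^{2q}).
\end{align*}
Choose $m_0$ such that $Cm_0^{\alpha-1}\leq(1-\rho)/4$. Since $\alpha<1$, we have $Cx^\alpha\leq(1-\rho)x/4+C'$ for all $x\geq0$. So the terms with exponent $\alpha$ can be removed, at the price of replacing both leading coefficients by $(1+\rho)/2$.

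These two inequalities and \eqref{eq:d12} form a triangular system. Put $\varrho=(3+\rho)/4$ and
\begin{equation}\label{eq:W}
\W_n=(S_n(w)/\Lambda)^q+a_1S_n(w^q)/\Lambda+a_2\Gamma_n^{2q}+a_3U_n.
\end{equation}
Choosing $a_1$, then $a_2$, then $a_3$ large enough proves the result.
\end{proof}

\begin{prop}\label{prop:coal}
Let the algorithm be as in Proposition \ref{prop:lyap}.
\begin{enumerate}
\item If $n\geq1$ and $\lambda\leq\lambda_0$, then $\PP(K_n=0|\F_{n-1})\geq1/C_{R,\lambda_0}$ on $\{\W_n\leq R\}$.
\item If $\lambda\leq1$, then $\E[K_n^{q/2}]\leq C\lambda$ for all $n\geq0$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Part 1.} Put $t=\check\mu_n(A)$. On the given event, $Nt\leq k_n(w)$ is bounded. By part 3 of Lemma \ref{lem:coupling}, $t$ is bounded away from one. The conditional probability is $(1-t)^N\geq\exp\{-Nt/(1-t)\}$.

\textbf{Part 2.} Let $B_n=\{K_n\geq1\}$ and $B_{-1}=\emptyset$. We first show that
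\begin{equation}\label{eq:entry}
\E\big[\I_{B_{n-1}^c}\I_{B_n}\W_{n+1}^{1/2}\big]\leq C\lambda.
\end{equation}
Replace the first pair $X=X_n^1$ by a conditionally independent copy $X'$, and mark the resulting quantities with a prime. For $u\in\{w,w^q\}$, each of $J_n(u)$, $T_n(u)$ and $\sqrt Ne_n$ changes by at most $C\{z^\oplus(X)+z^\oplus(X')\}$. Also $U_{n+1}\leq[\eta_n^{N,f}+\eta_n^{N,c}](\bar z)+C$. Since $\bar z=z^{2q}$, \eqref{eq:W} gives
$$
\W_{n+1}\leq C\{O+\bar z^\oplus(X)\},\qquad O=\W_{n+1}'+[\eta_n^{N,f}+\eta_n^{N,c}]'(\bar z)+\bar z^\oplus(X').
$$
Given $\F_{n-1}$, the variable $O$ is independent of $X$, and $\E_n[O]\leq C\W_n$. The variable $\W_{n+1}$ is symmetric in the pairs at time $n$. Hence
$$
\E_n\big[\I_{B_n}\W_{n+1}^{1/2}\big]\leq N\E_n\big[\I_A(X)\W_{n+1}^{1/2}\big]\leq Ck_n(v^{1/8})\W_n^{1/2}.
$$
On $B_{n-1}^c$, part 2 of Lemma \ref{lem:coupling} gives $k_n(v^{1/8})\leq C\lambda\eta_{n-1}^{N,f}(v^{1/2})$, where the last factor is read as $1$ if $n=0$. Now \eqref{eq:entry} follows from Cauchy--Schwarz, Lemma \ref{lem:drift} and $\E[\W_n]\leq C$.

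By Jensen's inequality, $\E_n[\W_{n+1}^{1/2}]\leq\varrho^{1/2}\W_n^{1/2}+C$. On $B_{n-1}$, part 1 allows us to apply Lemma \ref{lem:harris} with
$$
W=\W_n^{1/2},\qquad W'=\E_n[\W_{n+1}^{1/2}],\qquad P=\PP(B_n|\F_{n-1}).
$$
On $B_{n-1}^c$ we use \eqref{eq:entry}. It follows that $x_n=\E[\I_{B_{n-1}}(1+\beta\W_n^{1/2})]$ satisfies $x_0=0$ and $x_{n+1}\leq\rho x_n+C\lambda$. Thus $x_n\leq C\lambda$.

Finally, $K_n$ is conditionally binomial with mean at most $k_n(w)$. Therefore
$$
\E_n[K_n^{q/2}]\leq C\{k_n(w)^{q/2}+k_n(w)\}.
$$
On $B_{n-1}$ the right side is at most $C\W_n^{1/2}$, which contributes at most $Cx_n$. On $B_{n-1}^c$ we have $k_n(w)\leq C\lambda\eta_{n-1}^{N,f}(w^4)$, which contributes at most $C\lambda$ because $w^{2q}\leq v$.
\end{proof}

\section{Proofs for the CLT}\label{app:clt}

We consider the MCPF with $\lambda\geq1$, and use the notation of Appendix \ref{app:moment} with $q=4$. Put
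$$
s_p^2=\{\check\mu_p(g_p^2)-\check\mu_p(g_p)^2\}/\eps,\qquad \tau_p^2=\check\eta_p^C(g_p^2)/\eps.
$$

\begin{proof}[Proof of Theorem \ref{th:clt}]
Multiply \eqref{eq:master} by $\sqrt{N/\eps}$, and write the result as $\sum_{p=0}^n\tilde Y_p+\tilde{\mathcal{R}}_n$. Then $\E[\tilde{\mathcal{R}}_n^2]\leq C/\lambda$. Given $\F_{p-1}$, the variable $\tilde Y_p$ is a centred sum of i.i.d.~terms, with variance $s_p^2$. Let $\gamma_p$ be the sum of the conditional third absolute moments of these terms. By \eqref{eq:gj} and Proposition \ref{prop:lyap},
$$
\E[\gamma_p]\leq8\lambda^{-3/2}\E[N\check\mu_p(|g_p|^3)]\leq C\rho^{n-p}\lambda^{-1/2}.
$$
Put $\iota_p=\gamma_p+|s_p^2-\tau_p^2|$. Lemma \ref{lem:var} gives $\sum_p\E[\iota_p]\leq C\lambda^{\kappa-1/2}$.

\textbf{Part 1.} By \eqref{eq:g} and Lemma \ref{lem:stab}, $\tau_p^2\leq C\rho^{n-p}$. So $\sigma_n^2\leq C\eps$. The second assertion follows from $\E[(\sum_p\tilde Y_p)^2]=\sum_p\E[s_p^2]$, Lemma \ref{lem:var} and Cauchy--Schwarz.

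\textbf{Part 2.} Lindeberg's replacement argument, applied conditionally, gives
$$
\sup_{x\in\mathbb{R}}\big|\E_p[F(x+\tilde Y_p)]-\E[F(x+\tau_pZ)]\big|\leq C\iota_p.
$$
Gaussian convolution preserves the bounds on the derivatives of $F$. We can therefore replace $\tilde Y_j,\tilde Y_{j-1},\dots,\tilde Y_0$, in this order, by independent normal variables $\tau_pZ_p$. For every $j\leq n$ we obtain
\begin{equation}\label{eq:lind}
\Big|\E\Big[F\Big(\sum_{p\leq j}\tilde Y_p+\tilde{\mathcal{R}}_n\Big)\Big]-\E\Big[F\Big(\sum_{p\leq j}\tau_pZ_p\Big)\Big]\Big|\leq\E[|\tilde{\mathcal{R}}_n|]+C\sum_{p\leq j}\E[\iota_p]\leq C\lambda^{\kappa-1/2}.
\end{equation}
Take $j=n$.

\textbf{Part 3.} Here $\tau_n^2\geq c_0$. The classical Berry--Esseen theorem gives
$$
\sup_t\big|\PP(\tilde Y_n\leq t|\F_{n-1})-\Theta(t/\tau_n)\big|\leq C\iota_n
$$
on $\{s_n^2\geq\tau_n^2/2\}$. Off this event the bound is trivial, since $\iota_n\geq c_0/2$. The variable $\tilde Y=\sum_{p<n}\tilde Y_p+\tilde{\mathcal{R}}_n$ is $\F_{n-1}$-measurable. Hence
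$$
\big|\PP(\tilde Y_n+\tilde Y\leq t)-\E[\Theta((t-\tilde Y)/\tau_n)]\big|\leq C\E[\iota_n].
$$
The first three derivatives of $x\mapsto\Theta((t-x)/\tau_n)$ are bounded uniformly in $t$. Apply \eqref{eq:lind} to this function with $j=n-1$. The resulting Gaussian expectation is $\Theta(t\sqrt\eps/\sigma_n)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $\lambda\to\infty$, apply part 2 of Theorem \ref{th:clt}, noting that $c_0\leq\sigma_n^2/\eps\leq C$. Otherwise $\lambda$ is bounded along a subsequence. By Proposition \ref{prop:lyap}, $\PP(\W_n\leq R)\geq1/2$ for a fixed $R$. Part 1 of Proposition \ref{prop:coal} then bounds $\PP(K_n=0)$ away from zero along the subsequence. On $\{K_n=0\}$ the error takes a deterministic value. Its law thus has an atom of non-vanishing mass, which rules out a normal limit.
\end{proof}

\subsection{Technical Results}

\begin{lem}\label{lem:var}
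We have $\E[|s_p^2-\tau_p^2|]\leq C\rho^{n-p}\lambda^{\kappa-1/2}$. One can take $\kappa=0$ in the two cases listed in Theorem \ref{th:clt}.
\end{lem}

\begin{proof}
Choose a weight $u$ with $u^2\leq w^{1/2}$ and, if $\kappa>0$, with $u^{2/\kappa}\leq v^{1/3}$. Put
$$
\zeta=\mu_p^f-\mu_p^c,\qquad \zeta^0=\eta_p^f-\eta_p^c,\qquad t=\|\zeta-\zeta^0\|_{u^2}=\|\chi_p\|_{u^2}.
$$
By \eqref{eq:chi}, \eqref{eq:J3} and Proposition \ref{prop:lyap},
\begin{equation}\label{eq:t}
\E[t]\leq C\sqrt\lambda/N=C\eps\lambda^{-1/2}.
\end{equation}
We have $\check\mu_p(g_p)=\theta_p^f(D_{p,n}^f(\varphi))-\theta_p^c(D_{p,n}^c(\varphi))$. So Lemma \ref{lem:path} gives $\E[\check\mu_p(g_p)^2]\leq C\rho^{n-p}\eps/\lambda$.

Let $\psi(x)=g_p(x,x)^2$. The function $g_p^2-\psi\otimes1$ vanishes on the diagonal, so
$$
\check\mu_p(g_p^2)=\mu_p^f(\psi)+\Xi(\zeta)(g_p^2-\psi\otimes1).
$$
The same formula holds for $\check\eta_p^C$, with $\eta_p^f$ and $\zeta^0$. By \eqref{eq:g} with the weight $u^{1/2}$,
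$$
|\check\mu_p(g_p^2)-\check\eta_p^C(g_p^2)|\leq C\rho^{n-p}\{\eps^2\|\theta_p^f\|_u+I\},\qquad I=|\Xi(\zeta)-\Xi(\zeta^0)|(u\otimes u).
$$
The first term in braces has expectation at most $C\eps^2/\sqrt N\leq C\eps\lambda^{-1/2}$. It remains to prove that $\E[I]\leq C\eps\lambda^{\kappa-1/2}$.

Put $a=\|\zeta^0\|_{u^2}$ and $b=\zeta_+^0(1)\leq a/2$. Since $\Xi(\zeta)(u\otimes u)\leq\|\zeta\|_{u^2}/2$, and likewise for $\zeta^0$,
\begin{equation}\label{eq:I1}
I\leq a+t.
\end{equation}
If $b=0$, then $a=0$ and we are done. If $b>0$, we claim that
\begin{equation}\label{eq:I2}
I\leq C(a/b)^2t.
\end{equation}
For $t>b$ this follows from \eqref{eq:I1}. For $t\leq b$ we have $|\zeta_+(1)-b|\leq t/2\leq b/2$, $\|\zeta\|_u\leq2a$ and $\|\zeta_\pm-\zeta_\pm^0\|_u\leq t$. Changing the three factors of $\Xi$ one at a time then gives \eqref{eq:I2}.

If $v$ is bounded or $b\geq c_0\eps$, then $a/b\leq C$. In these cases \eqref{eq:t} and \eqref{eq:I2} give the result with $\kappa=0$. In general, H\"older's inequality and Lemma \ref{lem:stab} give $a\leq C\eps^\kappa b^{1-\kappa}$. If $b\geq\eps\lambda^{-1/2}$, then $(a/b)^2\leq C\lambda^\kappa$ and we use \eqref{eq:I2}. Otherwise $a\leq C\eps\lambda^{-(1-\kappa)/2}$ and we use \eqref{eq:I1}.
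\end{proof}

\section{Proofs of Sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\textbf{Part 1.} Choose an indicator function $\varphi$ with $[\eta_n^f-\eta_n^c](\varphi)=t_n$. Given $\F_{n-1}$, the variables $\varphi(X_n^{i,f})-\varphi(X_n^{i,c})$ are i.i.d.~with values in $\{-1,0,1\}$. Write their mean as $t=t_n+x$. Their variance is at least $t-t^2$, so
$$
\E_n[\Err^2]\geq x^2+\frac{t-t^2}{N}\geq\frac{t_n(1-t_n)}{N}+\frac{x^2}2-\frac{|x|}N\geq\frac{t_n(1-t_n)}N-\frac1{2N^2}.
$$

\textbf{Part 2.} The variable $N\Err$ takes its values in a translate of $\mathbb{Z}$. By Theorem \ref{th:moment}, it lies in an interval of length $C\sqrt\lambda$ with probability at least $1/2$. It therefore has an atom of mass at least $\lambda^{-1/2}/C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
We use the escape of a finite population to infinity, an effect also discussed in \cite{caffarel,dgj}. Let $\X=\{0,1,\dots\}\times\{0,1\}$, with counting measure. For a state with first coordinate $j$, put $v=e^{j+1}$, $G_n=e^{-j/2}$ and $p_j=e^{-j/2}/2$.

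With probability $1-p_j$ the first coordinate moves to $j+1$. Otherwise it is redrawn from the law $\nu(i)\propto e^{-2i}$, which is also its initial law. At each time the second coordinate is an independent Bernoulli variable, with mean $1/2$ for $c$ and $1/2+\eps/4$ for $f$.

The level sets are finite and the kernels are positive. We have $M_n^s(v)\leq Cv$, $Q_n^s(v)\leq Cv^{1/2}$ and $Q_n^s(\I_{\{j=0\}})\geq1/(Cv)$. Also $G_n$ is a decreasing function of $v$. These facts give (S2--4) and the conditions (H1--6) of \cite{jy}. Under the latter, $\sup_n\eta_n^s(v)<\infty$ by \cite[Proposition 1]{whiteley}, and this supremum does not depend on $\eps$. Hence
$$
\eta_{n+1}^s(j=0)\geq\tfrac12\nu(0)\,\eta_n^s(e^{-j})\geq1/C.
$$
For $\varphi=\I_{\{(0,1)\}}$ it follows that $[\eta_n^f-\eta_n^c](\varphi)\geq\eps/C$.

Now consider either marginal PF, at any time and in any configuration. After $j$ steps without a redraw, all first coordinates are at least $j$. So the conditional probability that no redraw ever occurs again is at least $\prod_j(1-p_j)^N>0$. By L\'evy's zero--one law, there are almost surely only finitely many redraws. Thus $\eta_n^{N,s}(\varphi)=0$ for all large $n$, and Fatou's lemma completes the proof.
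\end{proof}

\section{Proofs for the Diffusion Case}\label{app:diff}

We use the following published results.
\begin{itemize}
\item[(a)] \cite[Theorem 2.1]{lm}. Consider an Euler scheme on $[0,1]$ with time-dependent coefficients. Suppose that the drift is bounded, and that the diffusion matrix is bounded, uniformly elliptic and H\"older in space, uniformly in time. Then its transition density over $[0,1]$ lies between $C^{-1}e^{-C|y-x|^2}$ and $Ce^{-|y-x|^2/C}$. The constant depends only on these bounds and the dimension.
\item[(b)] \cite[Theorem 3.1]{bt}. Consider a uniformly elliptic diffusion with smooth coefficients whose derivatives of order at least one are bounded. For bounded measurable $\psi$,
$$
M^l(\psi)(x)-M(\psi)(x)=\Delta_l\,c(\psi,x)+\Delta_l^2\,r_l(\psi,x),
$$
where $|c(\psi,x)|+\sup_l|r_l(\psi,x)|\leq C\|\psi\|(1+|x|)^C$.
\item[(c)] For the diffusion \eqref{eq:sde}, the Bismut--Elworthy--Li formula \cite{el} gives $|\nabla M(\psi)|\leq CM(\psi^2)^{1/2}$ for smooth compactly supported $\psi$.
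\item[(d)] The strong error estimate for the Euler scheme \cite{kp} and the Lipschitz dependence on the initial point give
$$
\int|x'-y'|^4\check M((x,y),d(x',y'))\leq C\{|x-y|^2+\Delta_l(1+|x|^2+|y|^2)\}^2.
$$
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:diff}]
Put $\varpi=1-\vartheta\Delta_l$ and $\beta_l=\varpi^{1/\Delta_l}$. As $\beta_l\to e^{-\vartheta}$, the numbers $|\beta_l|$ lie in a compact subinterval of $(0,1)$. If $Z_k$ is the Euler chain, then $\varpi^{-k}Z_k$ is an Euler scheme whose coefficients at step $k$ are $\varpi^{-k-1}a(\varpi^k\,\cdot)$ and $\varpi^{-k-1}b(\varpi^k\,\cdot)$. These satisfy the conditions of (a) uniformly in $l$. Hence
$$
C^{-1}e^{-C|y-\beta_lx|^2}\leq M^l(x,y)\leq Ce^{-|y-\beta_lx|^2/C},
$$
which gives (S3). Choose $t>0$ with $(1+t)\sup_l\beta_l^2<1$. The inequality $|y|^2\leq(1+t)\beta_l^2|x|^2+(1+1/t)|y-\beta_lx|^2$ gives (S1) for small $\gamma$.

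For $|y|\leq|x|$, the ratio $G_n(x)/G_n(y)$ is at most $Ce^{C|x|^\beta}$ in the first case of (G), and at most $e^{C|x|}$ in the second. This gives the last part of (S2), and the other parts are immediate.

For (S4) we must pass from bounded test functions to weighted ones without losing the rate. Fix $x$ and a weight $u\leq v^{1/3}$, and put $\zeta_l=\{M^l(x,\cdot)-M(x,\cdot)\}/\Delta_l$. The first-order terms in (b) cancel in $\zeta_l-\zeta_{l-1}$, so
$$
\|\zeta_l-\zeta_{l-1}\|_{\tv}\leq C\Delta_l(1+|x|)^C.
$$
By (b), $M^l(x,\cdot)\to M(x,\cdot)$ in total variation, so $M$ also satisfies (S1). Thus $\|\zeta_l\|_{u^3}\leq C\Delta_l^{-1}u(x)^3$. H\"older's inequality now gives
$$
\|\zeta_l-\zeta_{l-1}\|_u\leq\{C\Delta_l(1+|x|)^C\}^{2/3}\{C\Delta_l^{-1}u(x)^3\}^{1/3}\leq C\Delta_l^{1/3}u(x)^2.
$$
This is summable in $l$, and $\|\zeta_0\|_u\leq Cu(x)$. Therefore
\begin{equation}\label{eq:weighted}
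\|M^l(x,\cdot)-M(x,\cdot)\|_u\leq C\Delta_l\,u(x)^2,
\end{equation}
and (S4) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ml}]
For fixed $n$, $\eta_n^l\to\eta_n$ in total variation as $l\to\infty$. Summing part 3 of Lemma \ref{lem:stab} over $l>L$ gives $|[\eta_n^L-\eta_n](\varphi)|\leq C\Delta_L$, uniformly in $n$. The estimate at level $l$ has variance at most $C\Delta_l/N_l$ and bias at most $C/N_l$. For $l\geq1$ this is given by Theorems \ref{th:moment} and \ref{th:general}, and for $l=0$ by part 4 of Lemma \ref{lem:path}. The result follows from the independence of the levels.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:was}]
Let $u=v^{1/12}$, which increases with $|x|$. By (c) and \eqref{eq:weighted},
$$
\|M^{l-1}(x,\cdot)-M^{l-1}(y,\cdot)\|_{u^{1/2}}\leq C(|x-y|+\Delta_l)\,u^\oplus(x,y).
$$
For $p<n$ we have $D_{p,n}^c(\varphi)=G_pM^{l-1}(D_{p+1,n}^c(\varphi))/\eta_p^c(G_p)$. Lemma \ref{lem:stab} and the Lipschitz bound on $G_p$ give
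$$
|g_p'(x,y)|\leq C\rho^{n-p}(|x-y|+\Delta_l)\,u^\oplus(x,y).
$$
This also holds for $p=n$, because $\varphi$ is Lipschitz. Put $\phi(x,y)=(x-y)^2(u^2)^\oplus(x,y)$. In view of \eqref{eq:g}, it suffices to prove that $\check\eta_p^W(\phi)\leq C\Delta_l$.

By (d), (S1) and Cauchy--Schwarz, $\check M(\phi)\leq C\phi+C\Delta_l(u^3)^\oplus$. Let $\nu^f,\nu^c$ be the two filters which are coupled in the definition of $\check\eta_p^W$, and let $\check\nu$ be their quantile coupling. By Lemmas \ref{lem:drift} and \ref{lem:stab}, $\nu^s(v)\leq C$ and $\|\nu^f-\nu^c\|_{u^4}\leq C\Delta_l$. It remains to bound $\check\nu(\phi)$.

The function $\Upsilon(x)=xu(x)^3$ is increasing. Treating separately the cases where $x$ and $y$ have the same and opposite signs, we find
$$
|\Upsilon(x)-\Upsilon(y)|\geq\tfrac12|x-y|\max\{u(x)^3,u(y)^3\}.
$$
Since $|x|\leq Cu(x)$, this gives $\phi(x,y)\leq C|\Upsilon(x)-\Upsilon(y)|$. An increasing map sends a quantile coupling to a quantile coupling. So $\check\nu$ minimizes the expectation of $|\Upsilon(x)-\Upsilon(y)|$ among all couplings of $(\nu^f,\nu^c)$. Comparing it with the maximal coupling, we conclude that
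$$
\check\nu(\phi)\leq C\,|\nu^f-\nu^c|(|\Upsilon|)\leq C\|\nu^f-\nu^c\|_{u^4}\leq C\Delta_l.
$$
\end{proof}

\end{document}
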